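# Adaptive Consensus Protocols on Undirected Graphs Generically Learn a Synchronizing Network

Claude

*Autonomous unpublished manuscript*

**Abstract**: Fully distributed adaptive protocols drive general linear agents to consensus while their coupling weights converge. This paper studies the network defined by the limiting weights. For the edge-based and node-based dynamic protocols on any fixed connected undirected graph, we prove that this network is exponentially synchronizing for almost all initial states and positive initial weights, provided that the gain matrices satisfy a graph-independent regularity condition. Consensus is then exponential, and the adaptation can be switched off after a finite time. For every stabilizable and detectable agent with independent outputs, almost every admissible observer gain is regular when paired with an explicit weighting matrix in the adaptive law. For single-output agents, the original design is regular for almost every solution of its matrix inequality. For regular designs and exponentially unstable agents, the learned weights have the smallest possible norm among synchronizing weights, up to a graph-independent factor and an initial-condition term. Leader-follower graphs with an undirected follower subgraph are also treated.

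**Keywords**: Multi-agent system, consensus, adaptive control, limit gain, generic convergence.

## 1 Introduction

A consensus protocol with constant weights works when the nonzero Laplacian eigenvalues lie in a consensus region determined by the agents and the gains [2]. No individual agent can check this condition. Following adaptive schemes for complex networks [3] and for relative states [4], Li, Liu, Ren and Xie [1] proposed two output-feedback protocols whose weights are tuned locally, on the edges or on the nodes. They proved that the agents reach consensus and that the weights have finite limits. Later work covers directed graphs [5, 6] and nonlinear diffusively coupled systems [7].

Convergence of one trajectory does not show that the adaptation has found suitable weights. The weights stop growing when the disagreement vanishes, and the Lyapunov argument allows this to happen at a network that is unable to synchronize. The argument therefore gives no convergence rate and no lower bound on the final weights, and it does not justify ever freezing them. Sun, Rantzer, Li and Robertsson [8] obtain exponential decay for state-coupled systems once the gains pass a diagonal-dominance threshold. For general linear agents no such threshold need be passed, since the consensus region can be disconnected and the weights can stop in a bounded component of it.

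The corresponding question for a single loop is classical in adaptive stabilization, where the basic law is that of Byrnes and Willems [9]. The closest earlier results are those of Townley [10] and Krstić [11]. Townley proved that the limit gain is generically stabilizing for controllers whose gain is piecewise constant. Krstić used invariant manifolds to show that convergence to linearly unstable equilibria is exceptional in adaptive nonlinear stabilization. Exponential decay can also be enforced by a different adaptive controller [12].

The difficulty left by these methods is a *marginal* limit. Such an equilibrium has no unstable eigenvalue, and continuously varying weights may approach it at an algebraic rate. In a network, the marginal weights form a set with singularities, where multiple Laplacian eigenvalues and several critical frequencies interact.

In this paper, we prove that for regular designs both unstable and marginal limits arise only from a closed set of initial conditions of codimension at least one (Theorem 1). The graph is an arbitrary connected undirected graph, and nothing is assumed about its spectrum. Regular designs exist for every stabilizable and detectable agent, and almost every admissible observer gain belongs to one (Theorem 2). For exponentially unstable agents, this determines the size of the learned weights up to a graph-independent factor and an initial-condition term (Theorem 3). It also reveals a cost of lacking global information. On a path of $N$ such agents with small initial weights and unit adaptation rates, almost every initial disagreement, however small, produces an error energy of at least order $N^3$ under the edge-based protocol.

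The main observation is that, near a marginal limit and in logarithmic time, the closed loop becomes gradient-like for a cubic potential. This potential is strictly concave in all the weights. It therefore supplies more unstable directions than the set of marginal weights has dimensions. The tools around this observation are standard: normal forms, invariant cones, and rescaling and Łojasiewicz arguments of the kind used for slowly converging gradient flows [13, 14].

Section 2 collects preliminaries. Section 3 proves the main theorem, and Section 4 constructs regular designs. Section 5 estimates the learned weights. Leader-follower graphs and examples are considered in Sections 6 and 7, and conclusions are drawn in Section 8.

## 2 Notation and Preliminaries

The superscripts $T$ and $*$ denote the transpose and the conjugate transpose. We write $\otimes$ for the Kronecker product, $|\cdot|$ for the Euclidean norm, $\mathbf e_i$ for a coordinate vector, and $\mathrm i$ for the imaginary unit. Along a solution, $f\lesssim g$ means that $f$ is at most a constant multiple of $g$ for all large times.

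A graph $\mathcal G$ on $N\ge2$ nodes has adjacency entries $a_{ij}\in\{0,1\}$ and Laplacian $\mathcal L$. If it is undirected and connected, then $\mathcal L\ge0$ and its kernel is spanned by the all-ones vector $\mathbf 1$.

A subset of $\mathbf R^D$ is called *thin* if it is covered by countably many Lipschitz images of subsets of $\mathbf R^{D-1}$. A thin set has Lebesgue measure zero and Hausdorff dimension at most $D-1$. Thinness is preserved by countable unions, diffeomorphisms, and products with Euclidean spaces.

We use two facts from [15]. A semialgebraic set is a finite disjoint union of connected smooth manifolds. These manifolds can be chosen so that a given semialgebraic function is smooth on each of them.

**Lemma 1** (Łojasiewicz; [14, Theorem 2.2]). Let $\mathcal E$ be real analytic on $\mathbf R^D$, and let $\chi(\tau)$ be a bounded $C^1$ curve. Suppose that, for some $\delta>0$ and all large $\tau$, the derivative of $\mathcal E(\chi(\tau))$ is negative and at most $-\delta|\nabla\mathcal E(\chi)|\,|\chi'|$. Then $\chi(\tau)$ converges.

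The next lemma is a form of the usual cone argument for center-stable manifolds.

**Lemma 2**. Let $J\in\mathbf R^{d\times d}$ have at least $m\ge1$ eigenvalues with positive real parts, counted with multiplicity. There is $\varepsilon>0$ with the following property. Consider a family of bounded $C^1$ curves $(\chi,H):[\tau_0,\infty)\to\mathbf R^d\times\mathbf R^{d'}$, where $d'\ge0$. Suppose that the difference $\Delta=(\Delta\chi,\Delta H)$ of any two of them satisfies

$$
|\Delta\chi'-J\Delta\chi|\le\varepsilon|\Delta|,\qquad \Delta H^T\Delta H'\le\varepsilon|\Delta|^2. \tag{1}
$$

Then their values at $\tau_0$ form a Lipschitz image of a subset of $\mathbf R^{d+d'-m}$.

**Proof.** Take $\gamma>0$ smaller than every positive real part of an eigenvalue of $J$. Solving Lyapunov equations on the stable and unstable subspaces of $J-\gamma I$ gives a symmetric $P$ such that

$$P(J-\gamma I)+(J-\gamma I)^TP\ge I$$

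and $P$ is positive definite on an $m$-dimensional subspace $\mathcal U$. For $\varphi=\Delta\chi^TP\Delta\chi-|\Delta H|^2$, we obtain

$$
\varphi'-2\gamma\varphi\ge|\Delta\chi|^2+2\gamma|\Delta H|^2-2(\|P\|+1)\varepsilon|\Delta|^2\ge0
$$

if $\varepsilon$ is small. Since $\varphi$ is bounded, $\varphi(\tau_0)\le0$.

The closed cone $\{\varphi\le0\}$ meets $\mathcal U\times\{0\}$ only at the origin. Hence the orthogonal projection with kernel $\mathcal U\times\{0\}$ has a Lipschitz inverse on the set of initial values. ∎

## 3 Limit Networks with Undirected Communication Graphs

Let $\mathcal G$ be undirected and connected. The agents are

$$
\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N, \tag{2}
$$

with $x_i\in\mathbf R^n$ and $y_i\in\mathbf R^q$. Throughout, $(A,B)$ is stabilizable, $(A,C)$ is detectable, and redundant outputs have been deleted, so that $C$ has rank $q\ge1$.

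### 3.1 The Adaptive Protocols

Put $\eta_{ij}=C(v_i-v_j)-(y_i-y_j)$, where $v_i\in\mathbf R^n$ is the protocol state. The edge-based protocol of [1] is

$$
\dot v_i=(A+BF)v_i+L\sum_ja_{ij}c_{ij}\eta_{ij},\qquad
\dot c_{ij}=\kappa_{ij}\eta_{ij}^TW\eta_{ij},\qquad u_i=Fv_i, \tag{3}
$$

with one weight $c_{ij}=c_{ji}$ and one constant $\kappa_{ij}=\kappa_{ji}>0$ for each edge. With $\eta_i=\sum_ja_{ij}\eta_{ij}$ and $\kappa_i>0$, the node-based protocol is

$$
\dot v_i=(A+BF)v_i+c_iL\eta_i,\qquad \dot c_i=\kappa_i\eta_i^TW\eta_i,\qquad u_i=Fv_i. \tag{4}
$$

The matrix $\Gamma$ of [1] is here $\left[\begin{smallmatrix}W&-W\\-W&W\end{smallmatrix}\right]$. We always take $A+BF$ Hurwitz, $W>0$, and positive initial weights. The gain $L$ is called *admissible* if there are matrices $Q$ and $M$ with

$$
L=-Q^{-1}C^TM,\quad Q>0,\quad M_s:=\tfrac12(M+M^T)>0,\quad A^TQ+QA-2C^TM_sC<0. \tag{5}
$$

The design in [1] is $M=W=I$. It is feasible by detectability [1, Remark 1].

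The two protocols have a common form. The errors $\tilde x_i=v_i-x_i$ and the weights obey a closed system, while

$$\dot x_i=(A+BF)x_i+BF\tilde x_i. \tag{6}$$

Let the columns of $E$ be an orthonormal basis of $\mathbf 1^\perp$, and put $r=N-1$. Number the weights by $e=1,\dots,m$.

- For (3), set $\xi=(E^T\otimes I)\tilde x$, and $b_e=E^T(\mathbf e_i-\mathbf e_j)$ for the edge $e=\{i,j\}$.
- For (4), set $\xi=(E^T\mathcal L^{1/2}\otimes I)\tilde x$, and $b_e=E^T\mathcal L^{1/2}\mathbf e_e$ for the node $e$.

In both cases the vectors $b_e$ span $\mathbf R^r$, and substitution gives

$$
\begin{aligned}
&\dot\xi=\mathcal A(c)\xi,\qquad \dot c_e=\kappa_e\eta_e^TW\eta_e,\qquad \eta_e=(b_e^T\otimes C)\xi,\\
&\mathcal A(c)=I_r\otimes A+\Lambda(c)\otimes LC,\qquad \Lambda(c)=\sum_ec_eb_eb_e^T.
\end{aligned} \tag{7}
$$

A weight vector $c$ is called *synchronizing* if $\mathcal A(c)$ is Hurwitz. By (6), this says exactly that the protocol with weights frozen at $c$ makes all $x_i-x_j$ and $v_i-v_j$ decay exponentially from every initial state.

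Write $\|c\|_\kappa^2=\sum_ec_e^2/\kappa_e$. Fix $\theta_1,\theta_2>0$ with $\theta_1W\le M_s\le\theta_2W$, and put $\theta=\theta_2/\theta_1$. The following lemma is the argument of [1], adjusted for $M$ and $W$.

**Lemma 3**. Let $L$ be admissible, and let $\bar c\ge0$ satisfy $\Lambda(\bar c)\ge I$. Then

$$V=\xi^T(I\otimes Q)\xi+\theta_1\|c-\theta\bar c\|_\kappa^2$$

satisfies $\dot V\le-\epsilon|\xi|^2$ for some $\epsilon>0$. Every solution exists for all $t\ge0$, $\xi$ is square integrable and tends to zero, and $c(t)$ increases to a finite limit $c^\infty$.

**Proof.** By (5) and $\Lambda(\bar c)\ge I$, the derivative of the first term of $V$ is at most

$$
-\epsilon|\xi|^2-2\sum_e(c_e-\bar c_e)\eta_e^TM_s\eta_e
\le-\epsilon|\xi|^2-2\theta_1\sum_e(c_e-\theta\bar c_e)\eta_e^TW\eta_e .
$$

The derivative of the second term cancels the last sum. Such a $\bar c$ exists because the $b_e$ span $\mathbf R^r$. Thus solutions are bounded and $\xi\in L^2$. Boundedness of $\dot\xi$ gives $\xi\to0$, and the weights converge by monotonicity. ∎

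### 3.2 Synchronization of the Limit Network

Let $\alpha(\lambda)$ be the largest real part of an eigenvalue of $A+\lambda LC$. Define the consensus region and the marginal set by

$$S=\{\lambda>0:\alpha(\lambda)<0\},\qquad \Sigma=\{\lambda>0:\alpha(\lambda)=0\}.$$

A positive weight vector $c$ is synchronizing if and only if the spectrum of $\Lambda(c)$ lies in $S$.

A *critical mode* is a pair $(\lambda_j,\omega_j)\in\Sigma\times\mathbf R$ such that $\mathrm i\omega_j$ is an eigenvalue of $A+\lambda_jLC$. If this eigenvalue is algebraically simple, choose right and left eigenvectors $\phi_j,\psi_j$ with $\psi_j^*\phi_j=1$. The derivative of the eigenvalue with respect to $\lambda$ is then

$$\mu_j=\psi_j^*LC\phi_j .$$

The mode is an *exit mode* if $\operatorname{Re}\mu_j>0$, and an *entry mode* if $\operatorname{Re}\mu_j<0$.

**Definition 1**. The pair $(L,W)$ is *regular* if the following conditions hold.

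- (R1) Every critical mode is algebraically simple and has $\operatorname{Re}\mu_j\neq0$.
- (R2) Distinct exit modes with $\omega_j=\omega_l$ satisfy $(C\phi_j)^*WC\phi_l=0$.

Neither condition involves the graph. Under (R1), the semialgebraic set $\Sigma$ consists of isolated points, so it is finite. Also, if two distinct modes have the same frequency, subtracting their eigenvector equations gives $(\lambda_j-\lambda_l)\psi_j^*LC\phi_l=0$. Hence

$$
\psi_j^*LC\phi_l=0\qquad\text{if }j\ne l\text{ and }\omega_j=\omega_l. \tag{8}
$$

**Theorem 1**. Let $\mathcal G$ be undirected and connected, and let $L$ be admissible. Consider (2) under either (3) or (4), with initial conditions $(x(0),v(0),c(0))\in\mathbf R^{2Nn}\times(0,\infty)^m$.

1. The initial conditions for which $\mathcal A(c^\infty)$ has an eigenvalue with positive real part form a thin set.
2. If $(L,W)$ is regular, then $c^\infty$ is synchronizing for all initial conditions outside a relatively closed thin set. In particular, this holds on an open dense set of full measure.
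3. Whenever $c^\infty$ is synchronizing, all $x_i-x_j$, $v_i-v_j$ and $c-c^\infty$ decay exponentially. Moreover, there is a finite time, depending on the solution, after which the weights can be frozen, each at its own instant, and the resulting weights are synchronizing.

**Proof.** Since $\xi$ is a surjective linear function of $(x,v)$, it suffices to work with (7). Replacing $c_e$ by $c_e/\sqrt{\kappa_e}$ and $b_e$ by $\kappa_e^{1/4}b_e$, we may assume that $\kappa_e=1$. Each time-$t$ map is a diffeomorphism onto an open set. Thus solutions that lie in a thin set at a given time have a thin set of initial conditions.

*Step 1: Synchronizing limits.* Let $p$ be synchronizing. Choose $P>0$ with $P\mathcal A(c)+\mathcal A(c)^TP\le-I$ for all $c$ in a closed ball around $p$. Every point of this ball is synchronizing. While $c$ remains in it,

$$\frac{d}{dt}\,\xi^TP\xi\le-|\xi|^2,\qquad |\dot c|=O(|\xi|^2).$$

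The total change in $c$ is therefore bounded by a constant times the starting value of $\xi^TP\xi$. A solution starting near $(0,p)$ never leaves the ball and converges exponentially.

The same estimates hold when some weights are frozen. Together with (6), this proves assertion 3. By continuous dependence, it also shows that the initial conditions with a synchronizing limit form an open set.

*Step 2: Unstable limits.* Suppose that $\mathcal A(p)$ has an eigenvalue with positive real part. The Jacobian of (7) at $(0,p)$ is $\operatorname{diag}(\mathcal A(p),0)$. Apply Lemma 2 with one unstable direction and $d'=0$. It shows that the points whose forward orbits stay in a small ball around $(0,p)$ form a thin set.

Countably many of these open balls cover all such equilibria. A solution converging to one of the equilibria stays in one of the balls from some integer time on. This proves assertion 1.

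*Step 3: Coordinates near marginal limits.* From now on, $(L,W)$ is regular. It remains to treat limits in

$$
\mathcal Z=\{p\in(0,\infty)^m:\ \operatorname{spec}\Lambda(p)\subset S\cup\Sigma,\ \ \operatorname{spec}\Lambda(p)\cap\Sigma\ne\emptyset\}.
$$

This set is semialgebraic. The polynomial $\prod_{\lambda\in\Sigma}\det(\lambda I-\Lambda(p))$ vanishes on it and is nonzero at $p=0$. Hence $\mathcal Z$ is a finite union of smooth manifolds of dimension less than $m$, on each of which every $\lambda\in\Sigma$ has constant multiplicity as an eigenvalue of $\Lambda(p)$.

By a countable covering, it suffices to consider solutions with $c^\infty\in\mathcal P$, where $\mathcal P$ is a small closed coordinate ball in one of these manifolds. Its dimension satisfies

$$\ell\le m-1. \tag{9}$$

We identify $p\in\mathcal P$ with its coordinate in $\mathbf R^\ell$.

Let the columns of the real matrix $U_j(p)$ be a smoothly varying orthonormal basis of $\ker(\lambda_jI-\Lambda(p))$. Discard the modes for which this kernel is trivial. Since $\mu_j\neq0$, we can normalize $(C\phi_j)^*WC\phi_j=1$. Conjugate modes are given conjugate eigenvectors and the same $U_j$, and modes of frequency zero are given real eigenvectors. Then

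$$\xi=\sum_j(U_jz_j)\otimes\phi_j+\xi_s,\qquad z_j=(U_j^T\otimes\psi_j^*)\xi,$$

where $\xi_s$ lies in the stable subspace of $\mathcal A(p)$. Conjugate modes have conjugate coordinates, so $z=(z_j)$ ranges over a real vector space.

Let $h$ be the coordinate vector of $\xi_s$ in a smoothly varying basis. As $\mathcal P$ is small, this basis can be chosen so that the stable block satisfies $A_s(p)+A_s(p)^T\le-2\sigma I$ with $\sigma>0$.

Put $k=p-c$, so that $\dot\xi=(\mathcal A(p)-\Lambda(k)\otimes LC)\xi$. In the above coordinates, $\mathcal A(p)$ is block diagonal, with blocks $\mathrm i\omega_jI$ and $A_s(p)$. The $(j,l)$ block of $\Lambda(k)\otimes LC$ is $(\psi_j^*LC\phi_l)U_j^T\Lambda(k)U_l$. By (8), every nonzero off-diagonal block joins two blocks of $\mathcal A(p)$ with disjoint spectra.

Sylvester equations therefore give a real operator $T(p,k)$, smooth in $p$ and linear in $k$, for which $\mathcal A(p)T-T\mathcal A(p)$ is the off-diagonal part of $\Lambda(k)\otimes LC$. For small $k$, let $\zeta=(z,h)$ henceforth denote the coordinates of $(I+T)^{-1}\xi$. Since $\dot k=O(|\zeta|^2)$, we obtain

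$$
\begin{aligned}
\dot z_j&=(\mathrm i\omega_jI-\mu_jD_j(k))z_j+R_j,\qquad D_j(k)=U_j^T\Lambda(k)U_j,\\
\dot h&=(A_s(p)+B_s(k))h+R_s,\\
\dot k_e&=-\eta_e^TW\eta_e,\qquad \eta_e=\sum_j(b_e^TU_jz_j)C\phi_j+O(|h|+|k||\zeta|).
\end{aligned} \tag{10}
$$

Here $B_s$ is linear in $k$, all terms are smooth in $(\zeta,k,p)$, and $R_j,R_s=O((|k|^2+|\zeta|^2)|\zeta|)$.

*Step 4: The rate of approach.* We claim that every solution with $c^\infty=p\in\mathcal P$ satisfies

$$
|\zeta|+|k|=O(t^{-1}),\qquad h=O(t^{-3}),\qquad z_j=O(t^{-2})\ \text{ for entry modes}. \tag{11}
$$

The case $\xi\equiv0$ is trivial. Otherwise $\xi$ never vanishes. Put $\rho(t)=\int_t^\infty|\zeta|^2$. Then $0\le k_e\lesssim\rho$, and in particular $D_j(k)\ge0$. By (10),

$$\frac d{dt}|z|^2=o(|\zeta|^2),\qquad \frac d{dt}|h|^2\le-2\sigma|h|^2+o(|\zeta|^2).$$

Thus $\varphi=|h|^2/|\zeta|^2$ satisfies $\dot\varphi\le-2\sigma\varphi(1-\varphi)+o(1)$. If $\varphi\ge1/2$ for all large $t$, then $\zeta$ and $k$ decay exponentially, and the first estimate in (11) holds. Otherwise the differential inequality forces $\varphi\to0$. We treat this second case next.

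From (10), $-\frac d{dt}|z|^2\lesssim(\rho+|\zeta|^2)|\zeta|^2$. Integrating to infinity and using $|\zeta|^2\le2|z|^2$ gives

$$\sup_{s\ge t}|\zeta(s)|^2\lesssim\rho(t)^2+\rho(t)\sup_{s\ge t}|\zeta(s)|^2.$$

Since $\rho\to0$, the last term can be absorbed. Moreover, Lemma 3 gives $\rho\lesssim V(t)-V(\infty)\lesssim|\zeta|^2+|k|$. Consequently,

$$|\zeta|\lesssim\rho\lesssim|k|. \tag{12}$$

Consider the possibly indefinite form $\Psi=\sum_j|z_j|^2/(2\operatorname{Re}\mu_j)$. By (10) and (12),

$$-\dot\Psi=\sum_ek_e\sum_j|b_e^TU_jz_j|^2+O(\rho^2|\zeta|^2).$$

Apply the Cauchy–Schwarz inequality to the expression for $\eta_e$, and use $k_e\ge0$ and $h=o(|\zeta|)$. For some constant $\gamma_0>0$, this gives

$$-\frac d{dt}|k|^2=2\sum_ek_e\eta_e^TW\eta_e\le-\gamma_0\dot\Psi+o(\rho|\zeta|^2).$$

Integration yields $|k|^2\le\gamma_0\Psi+o(\rho^2)$. By (12), $\rho^2\lesssim|\zeta|^2=-\dot\rho$. Hence $\rho=O(t^{-1})$, which proves the first estimate in (11).

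In both cases, the remainders in (10) are now $O(t^{-3})$. The equation for $h$ is exponentially stable for large $t$, so $h=O(t^{-3})$. For an entry mode, $D_j(k)\ge0$ gives $\frac d{dt}|z_j|^2\ge-2|z_j||R_j|$. Thus $|z_j(t)|\le\int_t^\infty|R_j|=O(t^{-2})$, and (11) is proved.

*Step 5: Averaging and rescaling.* Write $\dot k_e=-g_e(\zeta)+O(|k||\zeta|^2)$, where $g_e$ is a quadratic form. Differentiation along the linear flow of $\mathcal A(p)$ acts on quadratic forms. It multiplies a product of components of $\bar z_j$ and $z_l$ by $\mathrm i(\omega_l-\omega_j)$. On the span of the monomials containing $h$, its eigenvalues have negative real parts.

We can therefore choose real quadratic forms $f_e$, smooth in $p$, whose derivatives along this flow equal $g_e$ minus its terms with $\omega_j=\omega_l$. For $\tilde k_e=k_e+f_e(\zeta)$, this gives

$$
\dot{\tilde k}_e=-\sum_{j,l:\ \omega_j=\omega_l}\overline{(b_e^TU_jz_j)}\,(b_e^TU_lz_l)\,(C\phi_j)^*WC\phi_l+O_3 .
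$$

Here $O_3$ denotes a smooth function of $(\zeta,\tilde k,p)$ that is $O((|\zeta|+|\tilde k|)^3)$. By (R2), the sum equals $\sum_{j\text{ exit}}|b_e^TU_jz_j|^2$ plus terms containing an entry coordinate. Replacing $k$ by $\tilde k$ in the first two equations of (10) changes them only by $O_3$.

Let $\tau=\log t$, and put $\nu_j=1/\operatorname{Re}\mu_j$ for exit modes. Define

$$
K=t\tilde k,\qquad H=th,\qquad
Z_j=t^{\mu_j\nu_j}e^{-\mathrm i\omega_jt}z_j\ \ (\text{exit}),\qquad
Y_j=t^{3/2}e^{-\mathrm i\omega_jt}z_j\ \ (\text{entry}).
$$

Note that $|t^{\mu_j\nu_j}|=t$. With primes denoting $d/d\tau$, the equations become

$$
\begin{aligned}
Z_j'&=-\mu_j(D_j(K)-\nu_jI)Z_j+O(e^{-\tau/2}),\\
K_e'&=K_e-\sum_{j\text{ exit}}|b_e^TU_jZ_j|^2+O(e^{-\tau/2}),\\
Y_j'&=(\tfrac32I-\mu_jD_j(K))Y_j+O(e^{-\tau/2}),\\
p'&=0,\\
H'&=(e^\tau A_s(p)+I+B_s(K))H+O(e^{-\tau/2}).
\end{aligned} \tag{13}
$$

The remainders obey these bounds together with their first derivatives in $(Z,K,Y,p,H)$, uniformly on bounded sets. Indeed, an $O_3$ term and its derivatives in these variables are $O(t^{-3})$, and it is multiplied by at most $t^{5/2}$. A quadratic term with an entry coordinate is $O(t^{-5/2})$ in the same sense, and it is multiplied by $t^2$. Differentiation in $p$ produces no further powers of $t$, because $\omega_j$ and $\mu_j$ do not depend on $p$.

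By (11), each solution under consideration has $X=(Z,K)$ bounded, $Y\to0$, and $e^\tau H\to0$.

*Step 6: The gradient structure.* Equip the $X$-space with the real inner product whose squared norm is $\sum_j|Z_j|^2+|K|^2$. Define

$$
\mathcal F_p(X)=\sum_{j\text{ exit}}Z_j^*(D_j(K)-\nu_jI)Z_j-\tfrac12|K|^2. \tag{14}
$$

Let $\mathcal M$ multiply $Z_j$ by $\mu_j/2$ and leave $K$ unchanged. Its symmetric part is positive definite, since only exit modes occur. The first two equations in (13) read

$$X'=-\mathcal M\nabla\mathcal F_p(X)+O(e^{-\tau/2}). \tag{15}$$

Put $\varsigma=e^{-\tau/2}$ and $\mathcal E(X,\varsigma)=\mathcal F_p(X)+\gamma_1\varsigma^2$. For large $\gamma_1$, Young's inequality gives $-\mathcal E'\gtrsim(|\nabla\mathcal F_p|+\varsigma)^2$. Both $|\nabla\mathcal E|$ and $|(X,\varsigma)'|$ are $O(|\nabla\mathcal F_p|+\varsigma)$. By Lemma 1, $X$ converges. By (15), its limit is a critical point of $\mathcal F_p$.

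Let $\mathcal H$ be the Hessian of $\mathcal F_p$ at any critical point. We claim that $-\mathcal M\mathcal H$ has at least $m$ eigenvalues with positive real parts. Along $w'=-\mathcal M\mathcal Hw$,

$$
\langle w,\mathcal Hw\rangle'=-2\langle\mathcal Hw,\mathcal M\mathcal Hw\rangle\le-\gamma_2|\langle w,\mathcal Hw\rangle|
$$

for some $\gamma_2>0$. The last inequality follows by diagonalizing $\mathcal H$, and it holds also when $\mathcal H$ is singular.

By (14), $\langle w,\mathcal Hw\rangle=-|w|^2$ on the $m$-dimensional subspace $\{Z=0\}$. Every nonzero solution starting there consequently grows exponentially. This subspace meets the center-stable subspace of $-\mathcal M\mathcal H$ only at zero, which proves the claim.

*Step 7: Counting dimensions.* Put $\chi=(X,Y,p)$. Each solution under consideration has $\chi\to\chi_0=(X_0,0,p_0)$, where $\nabla\mathcal F_{p_0}(X_0)=0$.

Fix such a point. Let $J$ be the Jacobian there of the first four equations of (13), with the remainders omitted. The $X$-space is invariant under $J$, and $J$ acts on it as $-\mathcal M\mathcal H$. Thus $J$ has at least $m$ eigenvalues with positive real parts. Take $\varepsilon$ from Lemma 2, and take a bounded, convex, relatively open neighborhood $\mathcal O$ of $\chi_0$ on which the Jacobian is within $\varepsilon/2$ of $J$.

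For a large integer $\tau_0$, consider all the solutions with $\chi(\tau)\in\mathcal O$ and $|e^\tau H(\tau)|\le1$ for $\tau\ge\tau_0$. Their values of $p$ may differ. The derivative bounds in Step 5 give the first inequality of (1). For two such solutions,

$$e^\tau\big(A_s(p)H-A_s(\hat p)\hat H\big)=e^\tau A_s(p)\Delta H+\big(A_s(p)-A_s(\hat p)\big)e^\tau\hat H.$$

Hence, for a constant $\gamma_3$ independent of the pair and of $\tau_0$,

$$\Delta H^T\Delta H'\le-\sigma e^\tau|\Delta H|^2+\gamma_3|\Delta H||\Delta|\le\frac{\gamma_3^2}{4\sigma}e^{-\tau}|\Delta|^2.$$

This gives the second inequality of (1) when $\tau_0$ is large.

The variables $(\chi,H)$ have total dimension $rn+m+\ell$. By Lemma 2, their values at $\tau_0$ form a Lipschitz image of a subset of $\mathbf R^{rn+\ell}$. The state $(\xi,c)$ at time $e^{\tau_0}$ is a smooth function of these values. By (9), $rn+\ell\le rn+m-1$, so these states form a thin set.

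Countably many neighborhoods $\mathcal O$ cover all possible limits $\chi_0$. Every solution with $c^\infty\in\mathcal P$ belongs to one of the resulting families for some integer $\tau_0$. Thus marginal limits arise only from a thin set of initial conditions. Together with Steps 1 and 2, this proves assertion 2. ∎

**Remark 1**. The codimension in Theorem 1 cannot be improved in general. For two scalar agents with $A=B=C=1$, the points with $\xi=0$ and a small weight form a hypersurface of non-synchronizing equilibria of (7). The time scale in Step 5 is that of the model $\dot z=-kz$, $\dot k=-z^2$ of one exit mode. This model has the solution $z=k=1/t$, although its linearization at the origin is zero.

**Remark 2**. The initial weights are part of the initial condition. Theorem 1 applies with probability one when the states and weights are drawn from any joint density, however concentrated. It does not assert the same for every prescribed $c(0)$. Nor does it provide a local test for the freezing time in assertion 3.

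## 4 Existence of Regular Designs

This section shows that regularity places no further restriction on the agents.

**Theorem 2**. Let $(A,C)$ be detectable and let $C$ have full row rank.

1. The admissible gains form a nonempty open subset of $\mathbf R^{n\times q}$, which contains all the gains of [1].
2. For almost every $L$, there is an explicit $W>0$ such that $(L,W)$ is regular. For these $L$, every $W>0$ works if at most one exit mode has frequency zero.
3. If $q=1$, the design of [1], namely $L=-Q^{-1}C^T$ and $W=1$, is regular for almost every $Q>0$ with $A^TQ+QA-2C^TC<0$.

**Proof.** The inequalities in (5) define an open set of pairs $(Q,M)$. In coordinates with $C=[I\ \ 0]$, variations of $M$ change the upper block of $L$ arbitrarily. Variations of the off-diagonal block of $Q^{-1}$ change only the lower block, again arbitrarily. Hence $(Q,M)\mapsto L$ is a submersion, which proves assertion 1.

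For assertion 2, note that detectability implies $C\phi\ne0$ for every eigenvector $\phi$ of $A+LC$ with an imaginary eigenvalue $\mathrm i\omega$. Let $\Pi$ be the spectral projection of that eigenvalue. For any $a\in\operatorname{im}\Pi$ and any $b$, both taken real if $\omega=0$, there is a real variation $\delta L$ with

$$\Pi\,\delta L=ab^*. \tag{16}$$

Indeed, take $\delta L=ab^T$ if $\omega=0$, and $\delta L=2\operatorname{Re}(ab^*)$ otherwise.

*Simplicity.* Let $\mathcal D$ be the semialgebraic set of gains for which $A+LC$ has a multiple imaginary eigenvalue. We show that $\dim\mathcal D\le nq-2$. Otherwise, $\mathcal D$ contains a smooth hypersurface along which such an eigenvalue $\mathrm i\omega(L)$ varies smoothly, with constant algebraic and geometric multiplicities. Put $\mathcal N=(A+LC-\mathrm i\omega I)\Pi$.

If $\mathcal N=0$ on the hypersurface, differentiation shows that tangent variations satisfy $\Pi\,\delta L\,C\Pi=\mathrm i\,\delta\omega\,\Pi$. But $C$ is injective on $\operatorname{im}\Pi$. By (16), unrestricted variations make the left side range over a space of real dimension at least four. The image of a hyperplane then has dimension at least three, a contradiction.

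If $\mathcal N\ne0$, differentiate the identities $\operatorname{Re}\operatorname{tr}((A+LC)\Pi)=0$ and $\operatorname{tr}\mathcal N^2=0$. Tangent variations satisfy

$$\operatorname{Re}\operatorname{tr}(\Pi\,\delta L\,C)=0,\qquad\operatorname{tr}(\mathcal N\,\delta L\,C)=0.$$

Choose $\phi,\phi'\in\operatorname{im}\Pi$ with $\mathcal N\phi'=\phi\ne0$ and $\mathcal N\phi=0$, and choose $b$ with $b^*C\phi=1$. By (16), there is a real two-dimensional space of variations with $\Pi\,\delta L=(t_1\phi+t_2\phi')b^*$. The second condition forces $t_2=0$, and the first then forces $t_1=0$. This is impossible, since a plane meets every hyperplane nontrivially.

It follows that the gains $L$ with $\lambda L\in\mathcal D$ for some $\lambda>0$ form a set of dimension at most $nq-1$.

*Transversality.* Near a simple imaginary eigenvalue of $A+\lambda LC$, let $s(\lambda,L)$ be its continuation. Its variation in $L$ is $\lambda\psi^*\delta L\,C\phi$, whose real part is not identically zero by (16). Thus $\{\operatorname{Re}s=0\}$ is a smooth hypersurface in the variables $(\lambda,L)$.

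The critical points of its projection to $L$ are exactly the points with $\operatorname{Re}\mu=0$. Sard's theorem and a countable covering now give (R1) for almost every $L$.

*Equal nonzero frequencies.* Suppose that distinct exit modes $j,l$ have the same nonzero frequency. By the implicit function theorem, each continues as an imaginary eigenvalue $\mathrm i\omega_j(L)$ of $A+\lambda_j(L)LC$. Differentiation gives

$$\mathrm i\,\delta\omega_j=\mu_j\,\delta\lambda_j+\lambda_j\psi_j^*\delta L\,C\phi_j.$$

Dividing by $\mu_j$ and taking imaginary parts, we obtain

$$\delta\omega_j=\beta_j\operatorname{Im}\frac{\psi_j^*\delta L\,C\phi_j}{\mu_j},\qquad \beta_j=\frac{\lambda_j}{\operatorname{Re}(1/\mu_j)}>0 .$$

If $\delta\omega_j=\delta\omega_l$ for all real $\delta L$, then

$$\Xi=\frac{\beta_j}{\mu_j}C\phi_j\psi_j^*-\frac{\beta_l}{\mu_l}C\phi_l\psi_l^*$$

is real. By (8), $\psi_j^*L\Xi=\beta_j\psi_j^*$ and $\psi_l^*L\Xi=-\beta_l\psi_l^*$. The real matrix $L\Xi$ has rank at most two, so $\beta_j$ is a simple real eigenvalue of it. Hence $\psi_j$ is a multiple of a real vector. This contradicts $\omega_j\ne0$.

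The equation $\omega_j=\omega_l$ therefore defines a local hypersurface of gains. Countably many neighborhoods cover the tuples $(L,\lambda_j,\lambda_l,\omega_j)$ in question. Thus, for almost every $L$, no two exit modes share a nonzero frequency.

*Frequency zero.* By (8) and $\mu_j\ne0$, the vectors $C\phi_j$ belonging to any one frequency are linearly independent. For frequency zero they are real. Complete those of the exit modes to the columns of a real invertible matrix $\Theta$, and take

$$W=(\Theta\Theta^T)^{-1}.$$

Then (R2) holds. If there is at most one such mode, (R2) is vacuous. This proves assertion 2.

If $q=1$, the same linear independence shows that (R1) makes (R2) vacuous. Also, $Q\mapsto-Q^{-1}C^T$ is then a submersion, so the preimage of a null set is null. This proves assertion 3. ∎

**Remark 3**. The matrices $F$, $L$ and $W$ depend only on the agent model. The protocols thus remain fully distributed, with the same order and the same communication as in [1]. For $q\ge2$, assertion 2 of Theorem 1 covers the choice $M=W=I$ whenever it satisfies Definition 1. Otherwise, Theorem 2 makes an arbitrarily small change in $L$ and recomputes $W$.

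## 5 Size of the Learned Weights

Let $\lambda_-=\inf S$. By continuity, $\lambda_->0$ whenever $A$ has an eigenvalue with positive real part. A designer who knows the whole graph, and uses the same protocol with constant weights, needs weights of norm at least

$$c_{\rm opt}=\inf\{\|c\|_\kappa:\ c\ge0\text{ is synchronizing}\}.$$

**Theorem 3**. Let $\mathcal G$ be undirected and connected, let $L$ be admissible, let $(L,W)$ be regular, and suppose that $\lambda_->0$. Put

$$\delta_0=\|c(0)\|_\kappa+\big(\xi(0)^T(I\otimes Q)\xi(0)/\theta_1\big)^{1/2}.$$

Outside the thin set of Theorem 1, both protocols satisfy

$$
c_{\rm opt}\le\|c^\infty\|_\kappa\le\frac{2\theta}{\lambda_-}\,c_{\rm opt}+\delta_0. \tag{17}
$$

For (3) on a path with all $\kappa_e=1$, these solutions also satisfy

$$
\frac{\lambda_-(N^3-N)}{12}-\sum_ec_e(0)\le\int_0^\infty\sum_e\eta_e^TW\eta_e\,dt\le\frac{\theta N^3}2+\sqrt N\,\delta_0. \tag{18}
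$$

**Proof.** The lower bound in (17) follows from Theorem 1. For any $\bar c$ as in Lemma 3, $V(\infty)\le V(0)$ and the triangle inequality give

$$\|c^\infty\|_\kappa\le2\theta\|\bar c\|_\kappa+\delta_0. \tag{19}$$

Since $\lambda_->0$, the matrix $A$ is not Hurwitz. Hence every synchronizing $c\ge0$ satisfies $\Lambda(c)\ge\lambda_-I$. Taking $\bar c=c/\lambda_-$ and then the infimum proves (17).

The integral in (18) equals $\sum_e(c_e^\infty-c_e(0))$. Apply $\Lambda(c^\infty)\ge\lambda_-I$ to $E^Tf$, where $f_i=i-(N+1)/2$. This gives $\sum_ec_e^\infty\ge\lambda_-(N^3-N)/12$.

The smallest nonzero Laplacian eigenvalue of the path is $4\sin^2(\pi/2N)\ge4/N^2$. We may thus take $\bar c_e=N^2/4$ in (19). The upper bound follows from $\sum_ec_e^\infty\le\sqrt N\,|c^\infty|$. ∎

**Remark 4**. The upper bounds use only the Lyapunov function of [1], whereas the lower bounds rest on Theorem 1. At exact consensus of agents and protocol states, the integral in (18) is zero. With small initial weights, it is of order $N^3$ for almost every nearby initial condition.

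## 6 Extensions to Leader-Follower Communication Graphs

Let agent 1 be a leader, with no neighbors and with $u_1=0$ and $v_1\equiv0$. The followers apply (3) or (4). In (3), each edge from the leader carries its own weight.

**Assumption 1**. The edges among the followers are undirected, and every follower can be reached from the leader.

Under this assumption, the follower block $\mathcal L_1$ of the Laplacian is symmetric and positive definite [1, Section 4].

**Theorem 4**. Under Assumption 1, Theorem 1 and the bounds (17) hold for leader-follower consensus, with the same hypotheses on $L$, $W$ and $\lambda_-$. The initial conditions consist of all agent states, the followers' protocol states, and the positive weights.

**Proof.** Let $\hat x$ stack the differences $\tilde x_i-\tilde x_1$ for $i\ge2$. For (3), take $\xi=\hat x$. Set $b_e=\mathbf e_i-\mathbf e_j$ for an edge between followers, and $b_e=\mathbf e_i$ for an edge from the leader to follower $i$. For (4), take $\xi=(\mathcal L_1^{1/2}\otimes I)\hat x$ and $b_i=\mathcal L_1^{1/2}\mathbf e_i$.

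In both cases (7) holds and $\sum_eb_eb_e^T=\mathcal L_1>0$. Equation (6) also holds for the leader. The proofs of Theorem 1 and (17) used only (6), (7), the surjectivity of the map to $\xi$, and the fact that the $b_e$ span. They therefore apply without change. ∎

## 7 Examples

Consider the third-order integrators simulated in [1], with $C=[1\ 0\ 0]$, $W=1$ and

$$L=-[l_1\ \ l_2\ \ l_3]^T=-[2.5039\ \ 1.9056\ \ 0.9194]^T.$$

The characteristic polynomial of $A+\lambda LC$ is $s^3+\lambda(l_1s^2+l_2s+l_3)$. The Routh test gives

$$S=(\lambda_-,\infty),\qquad\Sigma=\{\lambda_-\},\qquad\lambda_-=\frac{l_3}{l_1l_2}\approx0.1927 .$$

At $\lambda_-$, the polynomial factors as $(s+\lambda_-l_1)(s^2+\lambda_-l_2)$, so the imaginary roots are simple. In terms of the roots $s_1,s_2,s_3$, the Hurwitz determinant is

$$\lambda^2l_1l_2-\lambda l_3=-(s_1+s_2)(s_1+s_3)(s_2+s_3).$$

Its zero at $\lambda_-$ is simple, so the crossing is transversal and the design is regular. On every fixed connected undirected graph, almost every run of (3) therefore converges exponentially, to weights with algebraic connectivity greater than $\lambda_-$. The factor in (17) is less than $10.4$.

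For an example with exit modes, take a pair $(A,C)$ in observer canonical form with characteristic polynomial $s^3+s^2+s$, and let $L=-g[1\ \ 1\ \ 9/2]^T$. The transfer function $(s^2+s+9/2)/(s^3+s^2+s)$ is minimum phase and has relative degree one. It becomes strictly positive real under high-gain output feedback, so the positive real lemma makes $L$ admissible for large $g$. The Hurwitz determinant is $(g\lambda-\frac12)(g\lambda-2)$, and

$$S=\Big(0,\frac1{2g}\Big)\cup\Big(\frac2g,\infty\Big).$$

Here an increase in the weights can destroy synchronization. Both crossings are simple and transversal, so the design is regular. By Theorem 1, for almost every initial condition all eigenvalues of $\Lambda(c^\infty)$ avoid the closed interval $[1/(2g),2/g]$.

## 8 Conclusion

For regular designs on fixed connected undirected graphs, the edge-based and node-based adaptive protocols converge to a synchronizing network from almost every initial state and positive initial weight vector. Such designs exist for all stabilizable and detectable agents and are computed without knowledge of the graph. This yields exponential consensus, allows the adaptation to be stopped, and, for exponentially unstable agents, determines the size of the learned weights up to a graph-independent factor and an initial-condition term.

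For designs that are not regular, we have excluded only exponentially unstable limits. The treatment of marginal limits uses the symmetry of $\Lambda(c)$ and does not cover general directed or switching graphs.
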